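# An Order Barrier for Piecewise Polynomial Approximations of the Minimum Time Function of Single-Input Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the minimum time function can be represented by piecewise polynomials with $N$ coefficients. The system is linear, time-invariant and controllable in $\mathbb R^n$, $n\ge2$, with one control in $[-1,1]$ and the origin as target. The cells are arbitrary convex sets which may overlap, and each cell has its own polynomial degree. For $1\le q\le\infty$ we prove that the $L^q$-error is at least $cN^{-\alpha}$ with an explicit exponent $\alpha=\alpha(n,q)$. It equals $3/(n-1)$ for $q=1$ and is smaller than $8/n^2$ for $q=\infty$. For short time horizons, and for all horizons if the system matrix has real spectrum, the bound is attained up to logarithmic factors by polynomials of degree at most five on overlapping cells. For such horizons, $q=\infty$ and $n\ge3$, constants on non-overlapping polyhedral cells already suffice.

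## 1. Introduction

Numerical methods for the minimum time function $T$ usually return a piecewise polynomial on a mesh. Most of them discretize the Hamilton–Jacobi–Bellman equation; see e.g. [3, 5, 1] for convergence results and upper error estimates. Baier and Le [2] instead compute reachable sets by set-valued quadrature and interpolate linearly between their boundaries. They bound the error by $\omega(\Delta_\Gamma)+\omega(Ch^p)$. Here $\omega$ is the modulus of continuity of $T$, $\Delta_\Gamma$ is the mesh size, and $p$ is the order of the quadrature with step size $h$. They observe that, in the second term, a larger $p$ can compensate for the poor regularity of $T$. We ask how far higher order and adaptivity in space can do the same for the first term.

For a controllable single-input system, $T$ is locally Hölder continuous with exponent $1/n$; see [6, 7] for its regularity and singularities. A uniform mesh with $N$ cells therefore gives the error $\mathcal O(N^{-1/n^2})$. Low regularity alone does not exclude much better rates. For corner singularities, for instance, graded meshes with variable degree ($hp$-methods) converge exponentially [10].

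The lower estimates for finite elements in [13, 14] concern a fixed degree and smooth functions, and their order grows with the degree. Closer to our question is the well-known fact that straight cells resolve a jump along a curve only with limited order; see [9, 4]. We are not aware of a published estimate of this kind for $T$, whose singularities form a hierarchy of manifolds of all codimensions.

We show that the best order with $N$ coefficients on convex cells is at most

$$
\alpha(n,q)=\min_{2\le j\le n}\frac{1+\kappa_j/q}{\beta_j},\qquad
\beta_j=1+\frac{j(n-j)}2,\qquad \kappa_j=\frac{j(j+1)}2-1. \tag{1}
$$

The index $j$ refers to the states whose optimal control has $n-j$ switchings. The term $j=2$ comes from the switching surface and is the analogue of the barrier for curves. For large $n$ and $q$, manifolds of higher codimension are more expensive. In particular,

$$
\alpha(n,\infty)=\Big(1+\tfrac12\lfloor n^2/4\rfloor\Big)^{-1}<\frac8{n^2}\qquad(n\ge3).
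$$

Thus, in the maximum norm, anisotropic meshes and unbounded degrees together improve the exponent $1/n^2$ by less than a factor of eight. This holds regardless of how the approximation is computed. If the switching functions have at most $n-1$ zeros on the time horizon, we also prove that (1) is sharp. The construction uses overlapping cells in general, and a partition for $q=\infty$, $n\ge3$.

The parametrization by switching times is classical [12, 11], as is the localization of polynomials by Jackson's kernel [8]. The main new step is to find a set of states such that $T$ drops abruptly at one end of the segment between any two that are not close. A convex cell can contain only a small part of this set without producing an error.

Section 2 fixes the notation and the assumptions. The lower estimate is proved in Section 3, and matching approximations are constructed in Section 4. Sections 5 and 6 contain examples and the remaining questions.

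## 2. Preliminaries

We write $|K|$ for the Lebesgue measure of $K$ and $\operatorname{co}K$ for its convex hull. Consider the system

$$
\dot y=Ay+bu,\qquad u\in[-1,1],
$$

in $\mathbb R^n$, and let $T(x)$ be the minimum time needed to steer $x$ to the origin. Put $\gamma(z)=e^{-zA}b$ and $\psi_l(z)=\langle l,\gamma(z)\rangle$. The reachable set

$$
\mathcal R(t)=\{T\le t\}=\Big\{\int_0^tu\gamma\,dz:\ |u|\le1\Big\}
$$

is convex and compact, with support function $H(t,l)=\int_0^t|\psi_l|\,dz$. We fix $t_f>0$ and work on $\Omega=\mathcal R(t_f)$.

Positive constants $c,C$ may change from line to line. They depend only on $A,b,t_f,q$ and, in Section 4, on the fixed degree $r$. We write $f\asymp g$ if $cg\le f\le Cg$.

**Definition 2.1.** An *approximation* of $T$ consists of finitely many compact convex cells $K_i$ with union $\Omega$, and polynomials $P_i$ of total degree at most $r_i$. Its *size* and its *error* are

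$$
\sum_i\binom{r_i+n}{n}\qquad\text{and}\qquad
e_q=\Big(\sum_i\int_{K_i}|T-P_i|^q\,dx\Big)^{1/q},\quad e_\infty=\max_i\sup_{K_i}|T-P_i|.
$$

For a mesh, conforming or not, $e_q$ is the usual $L^q$-error. For overlapping cells, it bounds the error obtained by joining the $P_i$ with any subordinate partition of unity.

**Assumptions 2.2.**

(i) $n\ge2$ and $\operatorname{rank}[b,Ab,\dots,A^{n-1}b]=n$.

(ii) Every $\psi_l$ with $l\ne0$ has at most $n-1$ zeros in $[0,t_f]$, counted with multiplicity.

Let $G(z_1,\dots,z_n)$ be the determinant of the divided differences $\gamma[z_1],\dots,\gamma[z_1,\dots,z_n]$. It is an entire function, and

$$
\det(\gamma(z_1),\dots,\gamma(z_n))=G(z)\prod_{i<k}(z_k-z_i). \tag{2}
$$

**Remark 1.** Assumption (ii) says precisely that $G\ne0$ on $[0,t_f]^n$. Since (i) gives $G(0)\ne0$, it implies (ii) for small $t_f$. If $A$ has real spectrum, Rolle's theorem shows that (i) implies (ii) for every $t_f$.

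Whenever both assumptions hold, we rescale time so that $t_f=1$. After reflecting one coordinate if necessary, $G>0$ on $J^n$ for a compact interval $J$ with $[0,1]\subset\operatorname{int}J$. For $\zeta\in J^{n-1}$, Newton's interpolation formula gives

$$
\psi^\zeta(z):=G(\zeta,z)\prod_{k<n}(z-\zeta_k)=\det\big(\gamma[\zeta_1],\dots,\gamma[\zeta_1,\dots,\zeta_{n-1}],\gamma(z)\big). \tag{3}
$$

Hence $\psi^\zeta=\psi_l$ for some $l$ with $\|l\|\asymp1$, and $|\psi^\zeta(z)|\asymp\prod_k|z-\zeta_k|$ on $J$.

For $s_1\le\dots\le s_n$ in $J$, let $u_s(z)=\operatorname{sign}\prod_{k<n}(z-s_k)$ for $z\le s_n$, and $u_s(z)=0$ for $z>s_n$. Set

$$
X(s)=\sum_{k=1}^n\omega_k\int_0^{s_k}\gamma\,dz,\qquad \omega_n=1,\quad \omega_k=2(-1)^{n-k}\ \ (k<n),
$$

and $\Delta=\{s:0\le s_1\le\dots\le s_n\le1\}$. The following facts are standard.

**Proposition 1.** *Let Assumptions 2.2 hold.*

a) *If $s_1\ge0$, then $X(s)=\int_0^{s_n}u_s\gamma\,dz$ and $T(\pm X(s))=s_n$.*

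b) *$\Omega=X(\Delta)\cup(-X(\Delta))$, and $T$ is continuous on $\Omega$.*

c) *$X$ is injective on strictly increasing tuples, and $|\det X'(s)|\asymp\prod_{i<k}(s_k-s_i)$.*

*Proof.* Let $\psi_l=\psi^{(s_1,\dots,s_{n-1})}$. The formula in a) follows by integration. It gives $\langle l,X(s)\rangle=H(s_n,l)$. Since $H(\cdot,l)$ is strictly increasing, $T(\pm X(s))=s_n$.

For b), let $t=T(x)\in(0,1]$. Separating $x$ from $\mathcal R(t')$ and letting $t'\uparrow t$, we find a unit vector $l'$ with $\langle l',x\rangle=H(t,l')$. So $x$ is generated by the control $\operatorname{sign}\psi_{l'}$, which has at most $n-1$ switchings. We place the unused nodes at $0$. Continuity follows from a) and the compactness of $\Delta$.

For c), let $s_n'\le s_n$. Then $\langle l,X(s)-X(s')\rangle=\int_J|u_s-u_{s'}||\psi_l|\,dz$, which is positive if $s\ne s'$. The Jacobian is given by (2). ∎

We also use an elementary inequality. If $f$ is smooth and $|f^{(k)}|\ge a$ on an interval $I$, then

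$$
\int_I|f|\,dz\ge 2^{-k}a\Big(\frac{|I|}{k+1}\Big)^{k+1}. \tag{4}
$$

It follows by integrating the modulus of the $k$-th difference of $f$ with step $|I|/(k+1)$.

## 3. Lower error estimate for the minimum time function

### 3.1. Behavior along segments

Let Assumptions 2.2 hold. Fix $j\in\{2,\dots,n\}$ and put $m=n-j$. For small $\lambda>0$, let $\Pi$ be the set of all $s$ with

$$
\begin{aligned}
&-2\lambda^j\le s_1\le-\lambda^j,\\
&s_k\in\Big[\frac{2k-1}{4n},\frac{2k}{4n}\Big]&&(2\le k\le m+2),\\
&\lambda\le s_k-s_{k-1}\le2\lambda&&(m+2<k\le n).
\end{aligned}
$$

The $m$ nodes $s_2,\dots,s_{m+1}$ are isolated, and the last $j-1$ nodes form a cluster. The negative first node moves $X(s)$ slightly out of $\mathcal R(s_n)$.

The set $W=X(\Pi)$ lies within distance $C\lambda^j$ of $\mathcal R(3/4)\subset\operatorname{int}\Omega$. Hence $W\subset\Omega$ for small $\lambda$. Since $|\Pi|\asymp\lambda^{2j-2}$, Proposition 1c) yields

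$$
|\det X'|\asymp\lambda^{(j-1)(j-2)/2}\ \text{ on }\Pi,\qquad |W|\asymp\lambda^{\kappa_j}. \tag{5}
$$

For $s,s'\in\Pi$ define

$$
d(s,s')=\sum_{k=2}^{m+1}|s_k-s_k'|^2+|s_n-s_n'|^j .
$$

**Proposition 2.** *There are positive constants $c_0$ and $c_1\le C_1$ such that the following holds for all small $\lambda$. Let $s,s'\in\Pi$ satisfy $t':=s'_n\le t:=s_n$ and $d:=d(s,s')\ge\lambda^j$. Put $x_\theta=(1-\theta)X(s)+\theta X(s')$ for $0\le\theta\le\frac12$. Then*

$$
T(x_\theta)\ge t+2c_0\lambda\qquad\text{if }\theta d\le c_1\lambda^j, \tag{6}
$$

$$
t-C(\theta d)^{1/j}\le T(x_\theta)\le t+c_0\lambda\qquad\text{if }\theta d\ge C_1\lambda^j. \tag{7}
$$

*Proof.* Replace $s_1$ and $s_1'$ by $0$. Denote the resulting controls by $u,u'$ and the resulting points of $\mathcal R(t)$ by $y,y'$. Then

$$
\|X(s)-y\|,\ \|X(s')-y'\|\le C_0\lambda^j .
$$

For $2\le k\le m+1$, let $E_k$ be the interval between $s_k$ and $s_k'$. We have $u=-u'$ on $E_k$ and $u'=0$ on $(t',t)$. Outside the $E_k$ and $[t'-2n\lambda,t]$, the two controls agree.

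*Lower estimates.* Take $\psi_l=-\psi^{(s_2,\dots,s_n)}$. Its sign on $(0,t)$ is $u$, and its sign near $0$ is opposite to that of $\omega_1$. Therefore

$$
\langle l,X(s)\rangle=H(t,l)+2\int_{s_1}^0|\psi_l|\,dz\ge H(t,l)+c\lambda^j.
$$

By (3), $|\psi_l|\le C|E_k|$ on $E_k$, and $|\psi_l|\le C(t-t'+\lambda)^{j-1}$ on $[t'-2n\lambda,t]$. Thus $\langle l,X(s)-X(s')\rangle\le Cd$, and

$$
\langle l,x_\theta\rangle\ge H(t,l)+c\lambda^j-C\theta d. \tag{8}
$$

Moreover, $H(t+2c_0\lambda,l)-H(t,l)\le Cc_0\lambda^j$ for $c_0\le1$. This proves (6) with sufficiently small $c_0,c_1$, which we now fix.

On $[t-\frac1{8n},t]$, the function $|\psi_l|$ is comparable to the modulus of a monic polynomial of degree $j-1$. By (4) and monotonicity,

$$
H(t,l)-H(t-\sigma,l)\ge c\sigma^j\qquad(0\le\sigma\le t).
$$

Together with (8), this gives the left inequality in (7).

*Upper estimate.* Now let $l$ be any unit vector, and put

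$$
V(l)=\big(H(t,l)-\langle l,y\rangle\big)+\big(H(t,l)-\langle l,y'\rangle\big)=\int_0^t\big(2|\psi_l|-(u+u')\psi_l\big)\,dz.
$$

Both brackets are nonnegative, and so is the integrand. Consequently,

$$
\langle l,x_\theta\rangle\le H(t,l)-\theta V(l)+C_0\lambda^j, \tag{9}
$$

$$
V(l)\ge\sum_k\int_{E_k}|\psi_l|\,dz+\int_{t'}^t|\psi_l|\,dz. \tag{10}
$$

We claim that there is $c_2>0$ such that, for all small $\lambda$,

$$
\int_t^{t+c_0\lambda}|\psi_l|\,dz<C_0\lambda^j\quad\Longrightarrow\quad V(l)\ge c_2d. \tag{11}
$$

Otherwise there is a sequence of data which satisfy the left inequality, with $\lambda\to0$ and $V(l)/d\to0$. We may assume that $l,s,s'$ converge. Let $\psi\ne0$ be the limit of $\psi_l$; all derivatives converge as well.

By (4), the left inequality forces $\psi$ to have a zero of order at least $j-1$ at $\lim t$. Since $d$ is bounded, $V(l)\to0$. By (10), the intervals $E_k$ and $[t',t]$ therefore shrink to points. Furthermore, $\int_0^t(|\psi_l|-u\psi_l)\,dz\to0$, so $\psi$ changes its sign at the limits of the $m$ isolated nodes.

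We have found $m+j-1=n-1$ zeros of $\psi$. By Assumption 2.2(ii), their multiplicities are exact. Hence, far enough along the sequence, $|\psi_l'|$ is bounded away from zero on each $E_k$, and $|\psi_l^{(j-1)}|$ is bounded away from zero on $[t',t]$. By (4) and (10), $V(l)/d$ is bounded away from zero. This contradiction proves (11).

Let $C_1=\max\{c_1,C_0/c_2\}$ and $\theta d\ge C_1\lambda^j$. Then (9) and (11) give $\langle l,x_\theta\rangle\le H(t+c_0\lambda,l)$ for every unit vector $l$. Thus $x_\theta\in\mathcal R(t+c_0\lambda)$. ∎

### 3.2. Polynomials on a segment

A polynomial of degree $r$ cannot follow the drop in Proposition 2 if the drop occupies much less than the fraction $r^{-2}$ of the segment. We use Markov's inequality: $\|Q'\|_\infty\le2k^2\|Q\|_\infty$ on $[0,1]$ for polynomials $Q$ of degree at most $k$; see [8, Chap. 4].

**Proposition 3.** *For $0<a\le1\le\Lambda$ there is $c_*=c_*(\Lambda)>0$ with the following property. Let $0<\theta_0\le c_*(r+1)^{-2}$, and let $f\in L^1(0,1)$ satisfy*

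$$
f\ge1\ \text{ on }[0,a\theta_0],\qquad -\Lambda\sqrt{\theta/\theta_0}\le f(\theta)\le0\ \text{ on }[\theta_0,1].
$$

*Then for every polynomial $P$ of degree at most $r$ there is $\Theta\in(0,1]$ with*

$$
\int_0^\Theta|f-P|\,d\theta\ge\frac a8\,\Theta .
$$

*Proof.* Suppose that the conclusion fails for every $\Theta$. Let $R=r+1$ and $c_*\le1/144$. Define

$$
F(\sin^2\varphi)=\Big(\frac{\sin R\varphi}{R\sin\varphi}\Big)^4 .
$$

Then $F$ is a polynomial of degree $2r$, with $F(0)=1$ and $0\le F(\theta)\le\min\{1,(R^2\theta)^{-2}\}$ on $[0,1]$.

For $Q=PF$, Markov's inequality gives $\|Q'\|_\infty\le18R^2\|Q\|_\infty$. Hence $|Q|\ge\frac12\|Q\|_\infty$ on an interval of length $1/(36R^2)$, and $\|Q\|_\infty\le72R^2\int_0^1|Q|$. Absorbing the integral over $[0,\theta_0]$, we obtain

$$
\|Q\|_\infty\le144R^2\int_{\theta_0}^1|Q|\,d\theta.
$$

Our supposition implies $\int_{\theta_0}^\Theta|P|\le2\Lambda\Theta\sqrt{\Theta/\theta_0}$ for $\theta_0\le\Theta\le1$. Splitting $[\theta_0,1]$ at the points $2^kR^{-2}$ therefore gives

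$$
\|Q\|_\infty\le288\Lambda(R^2\theta_0)^{-1/2}\sum_{k\ge0}4^{1-k}2^{3k/2}\le C\Lambda(R^2\theta_0)^{-1/2}.
$$

By Markov's inequality, the oscillation of $Q$ on $[0,2\theta_0]$ is at most $C\Lambda\sqrt{c_*}$, with an absolute constant $C$.

On the other hand, the choice $\Theta=a\theta_0$ provides a point of $[0,a\theta_0]$ with $P>7/8$. The choice $\Theta=2\theta_0$ provides a point of $[\theta_0,2\theta_0]$ with $P<1/4$. On $[0,2\theta_0]$ we have $1\ge F\ge1-16R^2\theta_0\ge8/9$. So the oscillation of $Q$ exceeds $1/2$, which is impossible for small $c_*$. ∎

### 3.3. The order barrier

**Theorem 3.1.** *Let Assumption 2.2(i) hold, let $t_f>0$ be arbitrary, and let $1\le q\le\infty$. Every approximation of size at most $N$ satisfies*

$$
e_q\ge cN^{-\alpha(n,q)}.
$$

*Proof.* Intersecting the cells with a smaller reachable set increases neither the size nor the error. By Remark 1 we may thus assume that (ii) holds as well. Fix $j$ and use the notation of Subsection 3.1. The parameter $\lambda$ is chosen at the end.

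Consider a cell $K$ which meets $W$, with polynomial $P$ of degree at most $r$. Among the $s'\in\Pi$ with $X(s')\in K$, choose one with minimal $s_n'$. Call a point $X(s)\in K\cap W$ *near* if

$$
d(s,s')<C_2(r+1)^2\lambda^j,
$$

and *far* otherwise. Here $C_2\ge1$ is a large constant.

*Near points.* Each of the $m$ isolated nodes of a near point is confined to an interval of length $C(r+1)\lambda^{j/2}$. For given gaps within the cluster, the position of the cluster is confined to an interval of length $C(r+1)^{2/j}\lambda$. By (5), the near points have measure at most

$$
C(r+1)^{m+2/j}\lambda^{\beta_j}|W|\le C(r+1)^{n-1}\lambda^{\beta_j}|W|. \tag{12}
$$

*Far points.* For a far point $X(s)$ put

$$
f(\theta)=\frac{T(x_{\theta/2})-t-c_0\lambda}{c_0\lambda},\qquad \theta_0=\frac{2C_1\lambda^j}{d(s,s')}.
$$

By Proposition 2 and $j\ge2$, the function $f$ satisfies the bounds of Proposition 3, with $a=c_1/C_1$ and a constant $\Lambda$. We choose $C_2\ge2C_1/c_*$, so that $\theta_0\le c_*(r+1)^{-2}$.

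The segment from $X(s')$ to $X(s)$ lies in $K$. Proposition 3 yields a subsegment of its outer half, ending at $X(s)$, on which the mean of $|T-P|$ is at least $c\lambda$.

Let $q<\infty$. Use polar coordinates around $X(s')$, with the measure $\rho^{n-1}d\rho$ on each ray. Every far point on a ray belongs to an interval $I=[\rho_1,\rho_2]$ inside $K$ with $\rho_1\ge\rho_2/2$. By Jensen's inequality, this interval can be taken such that

$$
\int_I|T-P|^q\rho^{n-1}d\rho\ge c\lambda^q\int_I\rho^{n-1}d\rho .
$$

Vitali's covering lemma selects disjoint intervals of this kind whose fivefold enlargements cover the far points of the ray. Enlargement increases the measure of such an interval by a factor of at most $5\cdot4^{n-1}$. Summing over the intervals and integrating over the rays, we get

$$
\int_K|T-P|^q\,dx\ge c\lambda^q\,\big|\{\text{far points of }K\}\big|. \tag{13}
$$

*Summation.* We have $\sum_i(r_i+1)^{n-1}\le n!\,N$. Choose $\lambda=(c_3/N)^{1/\beta_j}$ with a small constant $c_3$. By (12), the near points of all cells together occupy at most half of $W$. Since the cells cover $W$, (13) and (5) give

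$$
e_q\ge c\lambda|W|^{1/q}\ge cN^{-(1+\kappa_j/q)/\beta_j}.
$$

For $q=\infty$, a single far point gives $e_\infty\ge c\lambda$. It remains to take the minimizing $j$ in (1). ∎

**Remark 2.** The theorem applies to the interpolant of [2] whenever its triangulation covers a fixed neighborhood of the origin. In that case $N$ is $n+1$ times the number of simplices. The order of the set-valued method is irrelevant, and the bound persists for exact reachable sets.

The theorem also holds for the transformed function $1-e^{-T}$ used in Hamilton–Jacobi–Bellman schemes. Indeed, an increasing bi-Lipschitz transformation of $T$ preserves the bounds on $f$ after renormalization.

## 4. Construction of approximations of optimal order

Throughout this section Assumptions 2.2 hold and $\alpha=\alpha(n,q)$. We fix a degree $r$ with $r+1\ge n\alpha$. The cells are obtained from boxes in the space of switching times, with side lengths adapted to the clusters of nodes at all scales.

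### 4.1. Discretization of the switching times

For $s\in\Delta$ and an integer $\nu\ge1$, divide $\{1,\dots,n\}$ into *blocks* by joining $k-1$ and $k$ whenever $s_k-s_{k-1}\le2^{-\nu}$. Let $n_{k\nu}$ be the size of the block containing $k$, and let $j_\nu=\max_kn_{k\nu}$.

Given an integer $L\ge1$, let $\mu\ge0$ be the first integer with

$$
\sum_{\nu=1}^\mu\beta_{j_\nu}\ge L\qquad\text{or}\qquad j_{\mu+1}=1.
$$

Then $\mu\le L$, and $j_\nu\ge2$ for $\nu\le\mu$. The *type* of $s$ is its sequence of block decompositions for $\nu\le\mu$. A type is determined by the last scale at which each pair $k-1,k$ is joined. So there are at most $(L+1)^{n-1}$ types.

We call a type *truncated* if the first stopping condition holds, and *regular* otherwise. For a regular type, all gaps $s_k-s_{k-1}$ exceed $2^{-\mu-1}$.

Fix a type. With all sums running over $1\le\nu\le\mu$, put

$$
\lambda=2^{-\mu},\qquad M=2^{\sum\beta_{j_\nu}},\qquad D=2^{-\sum j_\nu},
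$$

$$
a_k=2^{-\sum e_{k\nu}},\qquad e_{k\nu}=1+\frac{j_\nu-\max\{n_{k\nu},2\}}2 .
$$

Note that $M\le C2^L$. For $i\ne k$ let $g_{ik}=2^{-\nu_{ik}}$, where $\nu_{ik}$ is the number of scales $\nu\le\mu$ at which $i$ and $k$ share a block. Finally, let $w_k=\prod_{i\ne k}g_{ik}$.

Every $s$ of this type satisfies $|s_i-s_k|+\lambda\asymp g_{ik}$. If the type is regular, then also $|s_i-s_k|\asymp g_{ik}$. Moreover,

$$
a_k\le\lambda\le g_{ik},\qquad a_k^2w_k\le g_{ik}D,\qquad a_kw_k\ge D. \tag{14}
$$

To check (14), compare the exponents at each scale. We have $e_{k\nu}\ge1$ and $e_{k\nu}+n_{k\nu}-1\le j_\nu$. The number $2e_{k\nu}+n_{k\nu}-1$ equals $j_\nu$ if $n_{k\nu}=1$, and $j_\nu+1$ otherwise.

Take the rectangular grid with side lengths $\eta a_k/8$, where the constant $\eta\in(0,1)$ is fixed in Proposition 6. Keep the boxes $B$ which contain a point of the given type, and select one such point $s$ in each. Define

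$$
K_B=\operatorname{co}X(B\cap\Delta)\subset\Omega .
$$

**Proposition 4.** *Each type has at most $CM$ boxes, and $|K_B|\le CD^{(n+1)/2}$ for each of them.*

*Proof.* The boxes lie in the set given by $|s_1|\le2$ and $|s_k-s_{k-1}|\le3g_{k-1,k}$. Their number is therefore at most $C\prod_{k\ge2}g_{k-1,k}/\prod_ka_k$. Consider one scale $\nu$, write $j=j_\nu$, and let $n_0$ run through the block sizes. This scale contributes

$$
\sum_ke_{k\nu}-\sum_{\text{blocks}}(n_0-1)=\frac{nj}2-\sum_{\text{blocks with }n_0\ge2}\Big(\frac{n_0^2}2-1\Big)\le\beta_j
$$

to the binary logarithm of the quotient. This proves the first claim.

By Cramer's rule, $|K_B|$ is at most $2^n$ times the largest modulus of a determinant of $n$ vectors $X(s')-X(s)$ with $s'\in B\cap\Delta$. Each of these vectors is a combination of integrals of $\gamma$ over parts of the intervals $|z-s_k|\le a_k$.

Expand the determinant by multilinearity. By (2), a term in which the $k$-th interval occurs $m_k$ times, $\sum_km_k=n$, is bounded by

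$$
C\prod_ka_k^{m_k(m_k+1)/2}\prod_{i<k}g_{ik}^{m_im_k}.
$$

We estimate the exponent of $1/2$ in this product at one scale. For all integers $x,z$ we have $\frac{x(x+1)}2\ge zx-\frac{z(z-1)}2$. A block of size $n_0\ge2$, whose numbers $m_k$ add up to $m_0$, contributes

$$
\frac{m_0(m_0+1)}2+\frac{j-n_0}2\sum_{k\in\text{block}}\frac{m_k(m_k+1)}2\ \ge\ jm_0-\frac{n_0(j-1)}2 .
$$

Here we used $z=n_0$ in the first term and $z=2$ in the others. A singleton contributes $\frac j4m_k(m_k+1)\ge jm_k-\frac j2$. Since some block has size $j$, the total is at least $jn-\frac{jn}2+\frac j2=\frac{j(n+1)}2$. Summation over $\nu$ proves the second claim. ∎

### 4.2. The minimum time function on a cell

**Proposition 5.** *Let $s$ be of the given type and let $0<\varrho\le1$, with $\varrho=1$ if the type is truncated. There is a set $\mathcal H$, which is a closed half-space or $\mathbb R^n$, such that $T\ge s_n-C\varrho\lambda$ on $\mathcal H$, and $X(s')\in\mathcal H$ for all $s'\in\Delta$ with*

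$$
|s'_k-s_k|\le\sqrt\varrho\,a_k\quad(k<n),\qquad |s_n'-s_n|\le\varrho a_n .
$$

*In particular, $|T-s_n|\le C\lambda$ on $K_B$ for the point $s$ selected in $B$.*

*Proof.* Let $\psi_l=\psi^{(s_1,\dots,s_{n-1})}$. On $[0,s_n']$, the control $u_{s'}$ differs from $\operatorname{sign}\psi_l$ only between $s_k$ and $s_k'$ for some $k<n$. By (3) and (14),

$$
\langle l,X(s')\rangle\ge H(s_n',l)-C\sum_{k<n}\frac{\varrho a_k^2w_k}{g_{kn}}\ge H(s'_n,l)-C\varrho D. \tag{15}
$$

Put $\tau=s_n-(C_3+1)\varrho\lambda$ with a constant $C_3\ge1$. If $\tau\le0$, take $\mathcal H=\mathbb R^n$.

Otherwise let $I=[\tau,s_n-\varrho\lambda]$. At least half of $I$ has distance at least $|I|/(4n)$ from all nodes. There $|z-s_k|\ge c(s_n-s_k+|I|)\ge cg_{kn}$ for $k<n$, with $c$ independent of $C_3$. Using (14), we obtain

$$
H(s_n',l)-H(\tau,l)\ge\int_I|\psi_l|\,dz\ge cC_3\varrho\lambda w_n\ge cC_3\varrho D .
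$$

For large $C_3$, (15) shows that $X(s')$ lies in $\mathcal H=\{x:\langle l,x\rangle\ge H(\tau,l)\}$. On this half-space $T\ge\tau$.

Finally, for $\varrho=1$, convexity gives $K_B\subset\mathcal H\cap\mathcal R(s_n+\lambda)$. ∎

**Proposition 6.** *Let $\eta$ be sufficiently small. For every box $B$ of a regular type there are affine coordinates $\xi$ with the following properties. The cell $K_B$ lies in $[-\frac14,\frac14]^n$. On $K_B$, the function $T-s_n$ agrees with a holomorphic function on $\{\xi\in\mathbb C^n:\|\xi\|_\infty<\frac12\}$ which is bounded by $\lambda$.*

*Proof.* Let $Z=X'(s)\operatorname{diag}(\eta a_k)$ and $\xi=Z^{-1}(x-X(s))$. For $v\in\mathbb C^n$ with $\|v\|_\infty\le1$, put

$$
\Psi(v)=Z^{-1}\big(X(s_1+\eta a_1v_1,\dots,s_n+\eta a_nv_n)-X(s)\big),
$$

where $X$ is extended as an entire map. By (2), the $i$-th coordinate of $\gamma(z)$ in the basis $\gamma(s_1),\dots,\gamma(s_n)$ is

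$$
\chi_i(z)=\frac{G(s_1,\dots,s_{i-1},z,s_{i+1},\dots,s_n)}{G(s)}\prod_{k\ne i}\frac{z-s_k}{s_i-s_k}.
$$

We have $\partial_k\Psi_i=\frac{\omega_ka_k}{\omega_ia_i}\chi_i(s_k+\eta a_kv_k)$. Regularity and (14) give

$$
|\partial_k\Psi_k-1|\le C\eta,\qquad |\partial_k\Psi_i|\le C\eta\,\frac{a_k^2w_k}{g_{ik}\,a_iw_i}\le C\eta\quad(i\ne k).
$$

For small $\eta$ it follows that $\|\Psi'-I_n\|_\infty\le\frac12$. By the contraction principle, $\Psi$ has a holomorphic inverse on $\|\xi\|_\infty<\frac12$, which is real for real $\xi$. The box $B$ lies in $\|v\|_\infty\le\frac18$, so $K_B$ lies in $\|\xi\|_\infty\le\frac3{16}$.

On the real cube $\|\xi\|_\infty<\frac12$ we have thus found nodes $\sigma(x)$ with $X(\sigma(x))=x$. For small $\eta$ they are strictly increasing and belong to $J$. By Proposition 1a), it remains to prove that $\sigma_1\ge0$ on $K_B$, because then $T-s_n=\sigma_n-s_n=\eta a_nv_n$.

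Differentiate $X(\sigma)=x$ twice along a line:

$$
\sum_k\omega_k\big(\ddot\sigma_k\gamma(\sigma_k)+\dot\sigma_k^2\gamma'(\sigma_k)\big)=0 .
$$

At a point with $\dot\sigma_1=0$, apply the linear functional belonging to $\psi=\psi^{(\sigma_2,\dots,\sigma_n)}$. This gives

$$
\omega_1\psi(\sigma_1)\,\ddot\sigma_1=-\sum_{k\ge2}\omega_k\psi'(\sigma_k)\,\dot\sigma_k^2 .
$$

By (3), the numbers $\omega_1\psi(\sigma_1)$ and $\omega_k\psi'(\sigma_k)$ are positive. As $\dot\sigma\ne0$, we get $\ddot\sigma_1<0$. Hence $\sigma_1$ has no interior minimum on any segment, and $\{\sigma_1\ge0\}$ is a convex subset of the cube. It contains $X(B\cap\Delta)$ and therefore $K_B$. ∎

### 4.3. Error estimates

**Algorithm 4.1.**

- *Step 1.* Form the cells $K_B$ for all types.
- *Step 2.* If the type is truncated, use the constant $s_n$ on $K_B$.
- *Step 3.* If the type is regular, put $k=\lceil(2^L/M)^{1/n}\rceil$ and divide the cube $[-\frac14,\frac14]^n$ of Proposition 6 into $k^n$ equal cubes. On the intersection of $K_B$ with each of them, use the Taylor polynomial of degree $r$ of the holomorphic extension of $T$ at the center of the cube.
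- *Step 4.* Add the reflections of all cells and polynomials under $x\mapsto-x$.

**Theorem 4.2.** *Let Assumptions 2.2 hold, let $1\le q\le\infty$, and let $r+1\ge n\alpha(n,q)$. For every $N\ge2$ there is an approximation of size at most $N$, with possibly overlapping cells and degrees at most $r$, such that*

$$
e_q\le CN^{-\alpha}(\log N)^{(n-1)(\alpha+1/q)} .
$$

*The degree $r=5$ is always admissible, and $r=1$ is admissible for $q=\infty$.*

*Proof.* The cells of Algorithm 4.1 cover $\Omega$ by Proposition 1b). By Proposition 4, each type contributes at most $C2^L$ cells, of total volume at most $CMD^{(n+1)/2}$. Since $\frac{j(n+1)}2-\beta_j=\kappa_j$, the definition (1) gives

$$
\lambda\big(MD^{(n+1)/2}\big)^{1/q}=2^{-\sum(1+\kappa_{j_\nu}/q)}\le M^{-\alpha}. \tag{16}
$$

For a truncated type, $M\ge2^L$. By Proposition 5 and (16), the error of its cells is at most $C2^{-\alpha L}$.

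For a regular type, Proposition 6 and Cauchy's estimates bound the pointwise error by $C\lambda k^{-(r+1)}\le C\lambda(M/2^L)^\alpha$. By (16), the error of its cells is again at most $C2^{-\alpha L}$.

Summing over the types, we obtain the size $\mathcal O(L^{n-1}2^L)$ and the error $\mathcal O(L^{(n-1)/q}2^{-\alpha L})$. For large $N$ choose $2^L\asymp N/(\log N)^{n-1}$ such that the size is at most $N$. For bounded $N$ a single constant suffices.

The last statement follows from the term $j=2$ in (1), which gives $n\alpha\le\frac n{n-1}(1+\frac2q)$. ∎

In the maximum norm the overlap can be removed.

**Theorem 4.3.** *Let Assumptions 2.2 hold, let $n\ge3$ and $\alpha=\alpha(n,\infty)$. For every $N\ge2$ there is a partition of $\Omega$ into at most $N$ convex cells, each cut out of $\Omega$ by half-spaces, and a function $\widetilde T$ which is constant on each cell, such that*

$$
\|T-\widetilde T\|_{\infty,\Omega}\le CN^{-\alpha}(\log N)^{(n-1)\alpha}.
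$$

*Proof.* Put $\varepsilon=2^{-\alpha L}$ and, for each type, $\varrho=\min\{1,\varepsilon/\lambda\}$. By (16), $\lambda\le M^{-\alpha}$. In particular, $\varrho=1$ for truncated types.

Divide each box into $\mathcal O(\varrho^{-(n+1)/2})$ smaller boxes with the side lengths allowed in Proposition 5. Keep those which contain a point of the type. For $n\ge3$ we have $\frac{n+1}2\le n-1\le\frac1\alpha$. If $\varrho<1$, the number of boxes of the type is thus at most $CM(\lambda/\varepsilon)^{1/\alpha}\le C2^L$. The same bound holds if $\varrho=1$.

Apply Proposition 5 to all these boxes, and add the reflections. We obtain $\mathcal O(L^{n-1}2^L)$ sets $\mathcal H_i$ and times $\tau_i$ with two properties:

- $T\ge\tau_i-C\varepsilon$ on $\mathcal H_i$;
- every $x\in\Omega$ lies in some $\mathcal H_i$ with $T(x)\le\tau_i+\varepsilon$.

Order them so that $\tau_1\ge\tau_2\ge\dots$, and set $\widetilde T=\tau_i$ on the convex set $(\Omega\cap\mathcal H_i)\setminus\bigcup_{k<i}\mathcal H_k$. For $x$ in this set, the index in the second property is at least $i$. Hence $\tau_i-C\varepsilon\le T(x)\le\tau_i+\varepsilon$. Choose $L$ as in the preceding proof. ∎

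**Remark 3.** The sublevel sets of $\widetilde T$ are nested convex polyhedra, intersected with $\Omega$. Under the assumptions of Theorem 4.3, the principle of [2], namely to represent $T$ through polyhedral sublevel sets, is therefore optimal up to logarithms among all approximations in Definition 2.1. The directions used here are adapted to the switching times and are not the uniform ones of [2].

## 5. Examples

**Example 5.1.** The double integrator $\dot x_1=x_2$, $\dot x_2=u$ and the harmonic oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$ are test problems in [2]. Here $\alpha(2,q)=1+2/q$. With the origin as target, no method on convex cells has a maximum error of smaller order than $N^{-1}$. This is the order which linear elements reach for smooth functions in the plane. Theorem 4.2 applies to the double integrator for all $t_f$, and to the oscillator for $t_f<\pi$.

**Example 5.2.** For the chain of $n$ integrators, Assumptions 2.2 hold on every horizon, so that (1) is the exact order. Some values are listed below.

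| $n$ | 2 | 3 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| $q=1$ | $3$ | $3/2$ | $1$ | $3/5$ | $3/7$ | $1/3$ |
| $q=2$ | $2$ | $1$ | $2/3$ | $2/5$ | $2/7$ | $2/9$ |
| $q=\infty$ | $1$ | $1/2$ | $1/3$ | $2/11$ | $1/9$ | $2/27$ |

The decisive singularity depends on the norm. For $n=10$, the minimizing index in (1) runs through $j=2,3,4,5$, with changes at $q=44/5$, $77/3$ and $121$. A uniform accuracy $\varepsilon$ requires at least $c\varepsilon^{-13.5}$ coefficients, whereas the switching surface alone would account for only $\varepsilon^{-9}$.

## 6. Conclusions

For single-input linear systems with a point target, higher order in space compensates for the singularities of the minimum time function only up to the exponent (1). The barrier is caused by the combination of polynomials and convex cells. In the curved coordinates given by the switching times, $T$ is linear.

The lower estimate holds for all meshes with convex cells and all horizons. Its sharpness is proved up to logarithms and only under Assumption 2.2(ii). For $q<\infty$ the construction uses overlapping cells, and the cells in Theorem 4.3 may have many facets. We do not know whether simplicial meshes attain (1) in all cases. Long horizons for oscillating systems, several inputs and other targets are further open cases.
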